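# THE WEAK ORDER OF INEXACT NEWTON METHODS GUARANTEED BY THE SECOND FRÉCHET DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inexact Newton methods near a regular solution $x^*$ of an equation in a Banach space. The second Fréchet derivative is assumed Hölder continuous at $x^*$ with exponent $\lambda\in(0,1]$, and the affine invariant forcing terms are of order $1+\lambda$ in the Newton correction. We find the exact worst-case weak order (R-order) $\omega$ of these methods, by a formula involving only $\lambda$ and the polynomial identities of $F'(x^*)^{-1}F''(x^*)$. The same number is the worst-case weak order of Newton's method over all such operators with the given first two derivatives at $x^*$. We then describe the values that $\omega$ takes in infinite dimension. They resemble the Markov spectrum. They fill the interval $[2,\omega_*]$, where $\omega_*^2(\omega_*-1)=2(2+\lambda)$. Beyond it they form a set of Hausdorff dimension $\log 2/\log\omega_*<1$, which ends in a sequence of isolated points, the largest being $2+\lambda$.

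*Mathematics Subject Classification*: 65J15, 65H10, 28A80.

*Key words and phrases*: inexact Newton method, Banach space, forcing sequence, second Fréchet derivative, weak order, binary tree.

**1. Introduction.** Let $E_1\ne\{0\}$ and $E_2$ be real Banach spaces, and let $x^*$ solve

$$F(x)=0,\tag{1}$$

where $F:D\subseteq E_1\to E_2$. Throughout, $0<\lambda\le1$ and $F$ belongs to the class $P_\lambda(r)$ of Argyros [1]. Thus $F$ is twice continuously Fréchet differentiable on the ball $U(x^*,r)\subseteq D$, the operator $F'(x^*)$ has a bounded inverse, and on this ball

$$\|F'(x^*)^{-1}[F''(x)-F''(x^*)]\|\le a_\lambda\|x-x^*\|^\lambda.\tag{2}$$

An *inexact Newton sequence* with forcing terms $c_n$ is one that satisfies

$$x_{n+1}=x_n+s_n,\qquad F'(x_n)s_n=-F(x_n)+r_n,\tag{3}$$

$$\|F'(x_n)^{-1}r_n\|\le c_n\|F'(x_n)^{-1}F(x_n)\|.\tag{4}$$

It converges with *weak order at least* $p>1$ if $\limsup\|x_n-x^*\|^{1/p^n}<1$. See [3] for a survey of this and related notions.

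Dembo, Eisenstat and Steihaug [4] characterized weak orders up to 2 by the residuals. Ypma [12] did so in the affine invariant form (4), and Theorem 2(c) of [1] gives the characterization for the order $1+\lambda$ under (2). But orders up to 2 require only a Lipschitz first derivative. This leaves a question: which order does the exponent in (2) actually govern? We ask it for forcing terms

$$c_n=O(\|F'(x_n)^{-1}F(x_n)\|^{1+\lambda}),\tag{5}$$

for which the error of the linear solver has the size of the Taylor remainder allowed by (2).

Two extreme cases are known for Newton's method. In finite dimension the order is 2 if $F''(x^*)(h,h)\ne0$ for all $h\neq0$ [8, 10.2.2]. It is at least $2+\lambda$ if $F''(x^*)=0$, by estimate (20) of [1]. Irrational orders are known to arise from coupled error inequalities [10], and the projected Newton method for symmetric eigenproblems has order $1+\sqrt2$ [11]. Favre and Jonsson [6] proved that the attraction rate of a dominant superattracting holomorphic germ in $\mathbb C^2$ is a quadratic integer. We know of no result that gives the order for an arbitrary second derivative.

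To state the answer, put

$$B=\tfrac12F'(x^*)^{-1}F''(x^*),\qquad Q(h)=B(h,h),\tag{6}$$

$$Z_H(z_0,\dots,z_H)=z_0+Q\bigl(z_1+Q(z_2+\dots+Q(z_H))\bigr).\tag{7}$$

For $d=(d_0,\dots,d_H)$, let $Z^d$ be the part of $Z_H$ that is homogeneous of degree $d_h$ in each $z_h$. Appending zeros to $d$ does not change $Z^d$. Let $\mathcal D$ be the set of all $d$ with $Z^d\not\equiv0$, and define

$$w_p(d)=\sum_h d_hp^{-h},\qquad \varphi(p)=\inf_{d\in\mathcal D}w_p(d),\tag{8}$$

$$\omega=\omega_\lambda(B)=\max\{p>1:\ p\le(2+\lambda)\varphi(p)\}.\tag{9}$$

Theorem 1 extends the residual characterization to all orders $p\le\omega$, and shows that a sequence converging to $x^*$ under (5) has weak order at least $\omega$. Theorem 2 shows, for every $B$, that no larger number will do. Theorem 3 describes the set of all values of $\omega$. The number $\omega$ is a worst-case order, and Newton's method for a particular $F$ may be faster.

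In Theorem 3, the idea of filling an interval by adding two Cantor sets is Hall's [7], and the lexicographic condition is of the kind used by Parry [9].

**2. Convergence analysis.** By a *tree* we mean a rooted ordered tree in which each vertex has two children or none. It is either the single leaf $\bullet$ or a pair $(T',T'')$. A *branch* consists of a vertex and all its descendants. In this section trees are finite. The *profile* $d(T)$ lists the numbers $d_h$ of leaves at depth $h$, and the *height* is the largest depth.

Let $T[z]$ be obtained by placing $z_h$ at every leaf of depth $h$ and applying $B$ at the inner vertices. By induction, $Z_H$ is the sum of $T[z]$ over the trees of height at most $H$. Hence $Z^d=\sum_{d(T)=d}T[z]$. The *weight* $w_p(T)=w_p(d(T))$ satisfies

$$w_p(\bullet)=1,\qquad w_p((T',T''))=\bigl(w_p(T')+w_p(T'')\bigr)/p.\tag{10}$$

In particular $w_2(T)=1$, which is Kraft's equality. We write $S$ for the left shift of a sequence and $Q^k$ for the $k$th iterate of $Q$. Three lemmas come first.

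LEMMA 1. (a) *The maximum in* (9) *exists and lies in $[2,2+\lambda]$. For $p>1$, we have $p\le(2+\lambda)\varphi(p)$ if and only if $p\le\omega$.*

(b) *For $p>2$, we have $p=\omega$ if and only if $p=(2+\lambda)\varphi(p)$.*

(c) *Each $d\in\mathcal D$ is the profile of a tree all of whose branches have profiles in $\mathcal D$.*

(d) *$\omega>2$ if and only if $Q^k\equiv0$ for some $k$.*

Proof. (a) The function $\varphi$ is nonincreasing and upper semicontinuous. Since $(1)\in\mathcal D$ and $w_2=1$, we have $\varphi\le1$, with equality on $(1,2]$. The assertions follow.

(b) We have

$$w_p(d)=\sum_h(d_h2^{-h})(2/p)^h,\qquad \sum_hd_h2^{-h}=1.\tag{11}$$

For $p_0>2$, the functions $(2/p)^h$ have a common Lipschitz constant on $[p_0,\infty)$. So $\varphi$ is continuous on $(2,\infty)$. Moreover, $p-(2+\lambda)\varphi(p)$ is strictly increasing. This gives (b).

(c) We use induction on the height. If $d\neq(1)$, then $d_0=0$ and
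$$Z^d(z)=\sum_{d'+d''=Sd}B\bigl(Z^{d'}(Sz),Z^{d''}(Sz)\bigr).$$
Some term is not identically zero, so its $d'$ and $d''$ lie in $\mathcal D$. Join the two trees given by the induction hypothesis.

(d) The complete tree of height $k$ is the only tree with its profile, and it gives $Q^k(z_k)$. If no $Q^k$ vanishes identically, then $\varphi(p)\le(2/p)^k$ for all $k$, and so $\omega=2$.

Now let $Q^k\equiv0$. Then $Z_H$ vanishes when $z_0=\dots=z_{k-1}=0$, so every tree in (c) has a leaf at some depth $j<k$. The branches hanging from the path to this leaf have weights at least $\varphi(p)$. Therefore
$$\varphi(p)\ge\min_{j<k}\,[\,p^{-j}+(p^{-1}+\dots+p^{-j})\varphi(p)\,].$$
For $p>2$ this gives $\varphi(p)\ge\min_{j<k}p^{-j}/(1-p^{-1}-\dots-p^{-j})$. The right side tends to 1 as $p\downarrow2$, whence $\omega>2$. ∎

LEMMA 2. *Let $G(x)=x-F'(x)^{-1}F(x)$. There are $\bar r,M>0$ such that, whenever $e=x-x^*$ satisfies $\|e\|<\bar r$, the operator $F'(x)$ is invertible and*

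$$\|G(x)-x^*-Q(e)\|\le M\|e\|^{2+\lambda},\qquad \tfrac12\|e\|\le\|F'(x)^{-1}F(x)\|\le2\|e\|.\tag{12}$$

Proof. By (2),
$$F'(x^*)^{-1}[F'(x)e-F(x)]=\int_0^1tF'(x^*)^{-1}F''(x^*+te)(e,e)\,dt=Q(e)+O(\|e\|^{2+\lambda}).$$
By Banach's lemma, $F'(x)^{-1}F'(x^*)=I+O(\|e\|)$. Multiplying the two expressions gives the first estimate, since $\lambda\le1$. The second follows from $F'(x)^{-1}F(x)=e-(G(x)-x^*)$. ∎

For a sequence (3), put $e_n=x_n-x^*$ and $\varrho_n=F'(x_n)^{-1}r_n=x_{n+1}-G(x_n)$. When $\|e_n\|<\bar r$,

$$e_{n+1}=Q(e_n)+\pi_n,\qquad \|\pi_n-\varrho_n\|\le M\|e_n\|^{2+\lambda}.\tag{13}$$

Repeated substitution gives

$$e_n=Z_H(\pi_{n-1},\dots,\pi_{n-H},e_{n-H})\qquad(0\le H\le n).\tag{14}$$

LEMMA 3. *Let $\|B\|\le1/4$, $p>1$ and $0<t<1$. If $\|z_h\|\le t^{p^{-h}}$ for $0\le h\le H$, then $\|Z_H(z)\|\le2t^{\varphi(p)}$.*

Proof. If $T$ has $i(T)$ inner vertices, then $\|T[z]\|\le4^{-i(T)}t^{w_p(T)}$. Trees with profiles outside $\mathcal D$ contribute zero in total. So $\|Z_H(z)\|\le\sigma_Ht^{\varphi(p)}$, where $\sigma_H$ is the sum of $4^{-i(T)}$ over all trees of height at most $H$. From $\sigma_0=1$ and $\sigma_{H+1}=1+\sigma_H^2/4$ we get $\sigma_H\le2$. ∎

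We now come to the convergence theorem.

THEOREM 1. *Let $F\in P_\lambda(r)$, and let the inexact Newton sequence $\{x_n\}$ converge to $x^*$.*

(a) *For $1<p\le\omega$, the sequence has weak order at least $p$ if and only if*
$$\limsup_{n\to\infty}\|F'(x_n)^{-1}r_n\|^{1/p^n}<1.$$
*This holds in particular if $\limsup c_n^{1/p^n}<1$.*

(b) *If* (5) *holds, the sequence has weak order at least $\omega$.*

Proof. Necessity in (a) follows from $\|\varrho_n\|\le\|e_{n+1}\|+O(\|e_n\|^2)$. For sufficiency, and for (b) with $p=\omega$, we see from (12) and (13) that

$$\|\pi_n\|\le K\|e_n\|^{2+\lambda}+\gamma^{p^n}\tag{15}$$

for large $n$, with some $K\ge0$ and $0\le\gamma<1$.

Multiplying the norm of $E_1$ by $L$ divides $\|B\|$ by $L$, divides $K$ by $L^{1+\lambda}$, and multiplies the last term of (15) by $L$. We may therefore assume that $\|B\|\le1/4$ and $2^{2+\lambda}K\le1/2$. After discarding finitely many terms and renumbering, we have $\|e_0\|<1$ and
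$$\|\pi_n\|\le K\|e_n\|^{2+\lambda}+\tfrac12\gamma_1^{p^n}\qquad(n\ge0)$$
for some $\gamma_1<1$. Choose $\theta\in(0,1)$ with $\theta^{2+\lambda}\ge\gamma_1$ and $\theta^{(2+\lambda)/p}\ge\|e_0\|$.

We claim that $\|e_n\|\le2\theta^{p^n}$. This holds for $n=0$ because $p\le2+\lambda$. Suppose it holds for all $j<n$. Then $\|\pi_j\|\le\theta^{(2+\lambda)p^j}$ for $j<n$. Apply Lemma 3 to (14) with $H=n$ and $t=\theta^{(2+\lambda)p^{n-1}}$. By Lemma 1(a),
$$\|e_n\|\le2\theta^{(2+\lambda)\varphi(p)p^{n-1}}\le2\theta^{p^n}.$$
This proves the claim and the theorem. ∎

For the converse we use the inequality of Brudnyi and Ganzburg [2]. If $P$ is a real polynomial of degree at most $m$ on $I=[-1,1]^N$, and $A\subseteq I$ has Lebesgue measure $|A|>0$, then

$$\sup_I|P|\le(4N|I|/|A|)^m\sup_A|P|.\tag{16}$$

THEOREM 2. *Let $F\in P_\lambda(r)$ and $q>\omega$.*

(a) *Some inexact Newton sequence for $F$ converges to $x^*$, satisfies* (5), *and does not have weak order at least $q$.*

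(b) *This sequence can be chosen to be an exact Newton sequence for an operator $\tilde F\in P_\lambda(r)$ with the same value and the same first two derivatives at $x^*$ as $F$. Thus Theorem* 1(a) *fails for $\tilde F$ with $p=q$.*

Proof. (a) Fix $p\in(\omega,q)$. By Lemma 1(a), some $d=(d_0,\dots,d_H)\in\mathcal D$ satisfies
$$\kappa:=(2+\lambda)w_p(d)/p<1.$$
Choose $v_0,\dots,v_H$ in the unit ball and a functional $\ell$ of norm 1 with $\alpha:=\ell(Z^d(v_0,\dots,v_H))\ne0$. Let $t_{n,i}$ be independent and uniformly distributed on $[-1,1]$. Put $\eta_n=\theta^{p^n}$ and
$$\pi_n=\eta_n^{2+\lambda}\sum_{i=0}^Ht_{n,i}v_i,\qquad e_0=0,\qquad e_{n+1}=Q(e_n)+\pi_n.$$
If $\theta>0$ is small, induction gives $\|B\|\,\|e_n\|\le1/2$ for all $n$. Hence $e_n\to0$ for every outcome.

Let $n>H$, and condition on the $t_{j,i}$ with $j<n-1-H$. Then $y=Q(e_{n-1-H})$ is fixed, and by (14),
$$\ell(e_n)=\ell\bigl(Z_H(\pi_{n-1},\dots,\pi_{n-H},\,y+\pi_{n-1-H})\bigr).$$
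This is a polynomial of degree at most $2^H$ in $(H+1)^2$ of the remaining variables.

Consider its coefficient of $\prod_ht_{n-1-h,h}^{d_h}$. A part $Z^{d'}$ of $Z_H$ can contribute only if $d'_h=d_h$ for $h<H$, and then $d'=d$ by Kraft's equality. In $Z^d$, the terms containing $y$ have degree less than $d_H$ in $\pi_{n-1-H}$. So the coefficient does not depend on $y$, and equals
$$\alpha\prod_h\eta_{n-1-h}^{(2+\lambda)d_h}=\alpha\eta_n^\kappa.$$

The coefficients of a polynomial of given degree in a given number of variables are bounded by a constant times its supremum on the cube. Hence (16) gives
$$\operatorname{Prob}\{\|e_n\|\le\eta_n\}\le C\eta_n^{(1-\kappa)/2^H},$$
with $C$ independent of $n$. By the Borel–Cantelli lemma, almost surely $\|e_n\|>\eta_n$ for all large $n$.

Fix such an outcome and discard finitely many terms. Then $0<\|e_n\|<\bar r$ and $\|\pi_n\|\le(H+1)\|e_n\|^{2+\lambda}$. Put $x_n=x^*+e_n$ and define $r_n$ by (3). By (12) and (13), $\varrho_n=O(\|e_n\|^{2+\lambda})$, so (4) holds with forcing terms satisfying (5). Since $p<q$, we have $\|e_n\|^{1/q^n}\to1$.

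(b) Take $x^*=0$. Discard further terms so that $\|e_{n+1}\|\le\|e_n\|/8$ for all $n$. Choose functionals $\ell_n$ with $\ell_n(e_n)=1$ and $\|\ell_n\|=1/\|e_n\|$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-1/4,1/4]$ and to 0 outside $[-1/2,1/2]$. Define
$$\psi_n(x)=\bigl(1-\chi(\ell_n(x))\bigr)\prod_{m<n}\chi(\ell_m(x)),\qquad \tilde F(x)=F(x)-\sum_n\psi_n(x)\,r_n.$$

The function $\psi_n$ vanishes for $\|x\|\le\|e_n\|/4$. It equals 1 near $e_n$, and 0 near $e_m$ for $m\ne n$. Since $\sum_{m\le n}\|\ell_m\|\le2/\|e_n\|$, we have $\|\psi_n^{(j)}(x)\|\le C\|e_n\|^{-j}$ for $j=0,1,2$.

As $r_n=O(\|e_n\|^{2+\lambda})$, the series converges uniformly with its first two derivatives. It vanishes at 0 together with these derivatives, and
$$\|\tilde F''(x)-F''(x)\|\le C\sum_{\|e_n\|<4\|x\|}\|e_n\|^\lambda\le C'\|x\|^\lambda.$$
Thus $\tilde F\in P_\lambda(r)$. Finally, $\tilde F'(x_n)=F'(x_n)$ and $\tilde F(x_n)=F(x_n)-r_n$, so (3) becomes $\tilde F'(x_n)s_n=-\tilde F(x_n)$. ∎

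**3. Attainable orders.** Let $\Omega_\lambda$ be the set of the numbers $\omega_\lambda(B)$, as $B$ ranges over all bounded symmetric bilinear maps on nonzero Banach spaces. Each such $B$ arises from the operator $F(x)=x+Q(x)$.

From now on trees may be infinite, and $p>2$. The weight is still the sum of $p^{-h}$ over the leaves, $h$ being the depth. It lies in $[0,1]$ and satisfies (10). If $T|_H$ is $T$ truncated at depth $H$, then

$$0\le w_p(T|_H)-w_p(T)\le(2/p)^H.\tag{17}$$

Say that $T_i\to T$ if, for each $H$, eventually $T_i|_H=T|_H$. The space of trees is then compact, and by (17) the weight is jointly continuous in $p$ and $T$.

LEMMA 4. *A number $p>2$ lies in $\Omega_\lambda$ if and only if some tree $T$ satisfies*

$$w_p(T)=\frac p{2+\lambda}\le w_p(R)\quad\text{for every branch $R$ of $T$}.\tag{18}$$

*In that case every infinite-dimensional Banach space carries a $B$ with $\omega_\lambda(B)=p$.*

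Proof. Let $p=\omega_\lambda(B)$. By Lemma 1(b), (c), there are finite trees whose weights tend to $\varphi(p)=p/(2+\lambda)$ and whose branches all have weight at least $\varphi(p)$. Any limit point of these trees satisfies (18).

Conversely, assume (18). Let $\mathcal T$ be the set of all truncations of branches of $T$. It is countable, and it contains $R'$ and $R''$ whenever it contains $(R',R'')$. By (17) and (18), $\inf_{\mathcal T}w_p=p/(2+\lambda)$.

In an infinite-dimensional Banach space choose a biorthogonal system $(v_R,f_R)_{R\in\mathcal T}$. Put
$$Q(x)=\sum_{R=(R',R'')\in\mathcal T}\mu_Rf_{R'}(x)f_{R''}(x)\,v_R,$$
with $\mu_R>0$ so small that $\sum\mu_R\|f_{R'}\|\|f_{R''}\|\|v_R\|<\infty$. Then $f_\bullet(Z_H(z))=f_\bullet(z_0)$, and for $R=(R',R'')$ and $H\ge1$,
$$f_R(Z_H(z))=f_R(z_0)+\mu_Rf_{R'}(Z_{H-1}(Sz))\,f_{R''}(Z_{H-1}(Sz)).$$

Call a tree a *pruning* of $R$ if it arises by replacing some branches of $R$ with leaves. By induction, $f_R(Z_H)$ is a polynomial with nonnegative coefficients in the independent variables $f_{\tilde R}(z_h)$. The multidegrees of its monomials are exactly the profiles of the prunings of $R$ of height at most $H$.

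For $d\ne(1)$, each value of $Z^d$ is an absolutely convergent series in the $v_R$, so it vanishes if every $f_R$ vanishes on it. Hence $\mathcal D$ consists of the profiles of the prunings of members of $\mathcal T$. Pruning does not lower the weight, so $\varphi(p)=p/(2+\lambda)$. Lemma 1(b) completes the proof. ∎

Let $\omega_*>2$ be the root of $p^2(p-1)=2(2+\lambda)$, and let $\omega_\infty=(1+\sqrt{9+4\lambda})/2$. For $\varepsilon=(\varepsilon_1,\varepsilon_2,\dots)\in\{0,1\}^{\mathbb N}$ put

$$V(p)=\frac{2+\lambda-p(p-1)}{(2+\lambda)(p-2)},\qquad \beta_p(\varepsilon)=(1-p^{-1})\sum_{i\ge1}\varepsilon_ip^{-i}.\tag{19}$$

Call $\varepsilon$ *maximal* if no shift $S^n\varepsilon$ exceeds $\varepsilon$ lexicographically.

THEOREM 3. (a) *The set $\Omega_\lambda$ is compact. Each of its points is attained on every infinite-dimensional Banach space.*

(b) *$\Omega_\lambda$ contains $[2,\omega_*]$.*

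(c) *The equation $V(p)=\beta_p(\varepsilon)$ has exactly one root $p(\varepsilon)>2$. The set $\Omega_\lambda\cap[\omega_*,\infty)$ is the union of a countable set and $\{p(\varepsilon):\varepsilon\text{ maximal}\}$. Its Hausdorff dimension is $\log2/\log\omega_*<1$. In particular, $\Omega_\lambda$ contains no interval beyond $\omega_*$.*

(d) *The number $(8+4\lambda)^{1/3}$ lies in $\Omega_\lambda$. The larger points of $\Omega_\lambda$ are exactly*
$$\omega_0=2+\lambda>\omega_1=\sqrt{4+2\lambda}>\omega_2>\cdots$$
*and their limit $\omega_\infty$. Here $\omega_j$ is the root greater than* 2 *of $p(p-1)=(2+\lambda)(1+(p-2)p^{-j})$.*

Proof. The value 2 is attained by $Q(x)=f(x)^2v$ with $f(v)=1$. The rest of (a) follows from Lemma 4, the compactness of the space of trees, and the continuity of the weight.

For the other parts, fix $p>2$, put $\tau=1/p$, and define the *level* of a tree by
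$$\nu(T)=\frac{1-(p-1)w_p(T)}{p-2}.$$
Then $-1\le\nu(T)\le1/(p-2)$, and (10) becomes

$$\nu(\bullet)=-1,\qquad \nu((T',T''))=\tau\bigl(1+\nu(T')+\nu(T'')\bigr).\tag{20}$$

Condition (18) becomes

$$\nu(T)=V(p)\ge\nu(R)\quad\text{for every branch $R$ of $T$}.\tag{21}$$

Direct computation shows that $V(p)<1/(p-2)$, and that
$$V(p)\ge\tau\iff p\le\omega_*,\qquad V(p)>0\iff p<\omega_\infty,$$
$$V(p)\ge\tau(1-2\tau)\iff p^3\le8+4\lambda.$$

A *comb* is a tree in which every inner vertex has a leaf as a child. By (20), a comb $\Gamma_j$ of height $j$ has level $-\tau^j$, and an infinite comb has level 0. Every tree other than $\bullet$ has level at least $-\tau$. So a tree whose root has no leaf as a child, and which is not $\bullet$, has level at least $\tau(1-2\tau)>0$.

Since $\nu((\bullet,R))=\tau\nu(R)$, it follows that every tree which is not a comb has positive level. Thus the trees of negative level are exactly the finite combs.

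Define infinite trees $T_\varepsilon$ by $T_\varepsilon=(\Gamma_{\varepsilon_1},T_{S\varepsilon})$. By (20),

$$\nu(T_\varepsilon)=\beta_p(\varepsilon)\in[0,\tau].\tag{22}$$

If $\varepsilon$ and $\varepsilon'$ first differ at place $n$, and $\varepsilon_n=1$, then

$$(1-2\tau)\tau^n\le\beta_p(\varepsilon)-\beta_p(\varepsilon')\le\tau^n.\tag{23}$$

In particular, $\beta_p$ is strictly increasing in the lexicographic order.

(b) Let $2<p\le\omega_*$, so that $\tau\le V(p)<1/(p-2)$ and $p<3$. Call $u$ *reachable* if it is the level of a tree having no branch of higher level. By (21), it suffices to show that every $u\in[\tau,1/(p-2))$ is reachable.

The interval $J=[0,2\tau/(1-\tau)]$ has length at least 1, so it is covered by the sets $\tau(a+J)$ with $a=0,1,2$. Hence each point of $J$ has an expansion $\sum a_i\tau^i$ with $a_i\in\{0,1,2\}$. Therefore the sums $\beta_p(\varepsilon)+\beta_p(\varepsilon')$ fill $[0,2\tau]$.

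The levels of the trees $(T_\varepsilon,T_{\varepsilon'})$ thus fill $[\tau,f(\tau)]$, where $f(u)=\tau(1+2u)$. Their proper branches have levels at most $\tau$, so this interval is reachable.

If $T$ shows that $u$ is reachable, then $(T,T)$ shows that $f(u)$ is reachable, because $f(u)\ge u$. The iterates $f^k(\tau)$ increase to $1/(p-2)$. So the images of $[\tau,f(\tau)]$ under the iterates of $f$ cover $[\tau,1/(p-2))$.

(c) By (22), the equation $V(p)=\beta_p(\varepsilon)$ says that
$$g_\varepsilon(p):=p-(2+\lambda)w_p(T_\varepsilon)=0.$$
The function $g_\varepsilon$ is continuous and strictly increasing. Since $V(\omega_*)=1/\omega_*$ and $V(\omega_\infty)=0$, it has exactly one zero $p(\varepsilon)$, which lies in $[\omega_*,\omega_\infty]$. Also $p(111\dots)=\omega_*$. If $\varepsilon$ is maximal, then $T_\varepsilon$ satisfies (21) at $p=p(\varepsilon)$, so $p(\varepsilon)\in\Omega_\lambda$.

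Conversely, let $p>\omega_*$ and let $T$ satisfy (21). A given tree satisfies (18) for at most one $p$, so finite trees account for only countably many values. Suppose that $T$ is infinite. All its branches have level less than $\tau$.

Take an infinite branch $R$. Up to order, $R=(R',R'')$ with $R''$ infinite. By (20), $\nu(R')+\nu(R'')<0\le\nu(R'')$. Hence $R'$ is a comb of some finite height $j$, and $\nu(R'')<\tau^j$. If $j=0$, then $\nu(R)=\tau\nu(R'')$.

Suppose that $j\ge1$. An infinite tree whose root has no leaf as a child has level at least $\tau(1-\tau)>\tau^2$. Applying this observation $j-1$ times, we find an infinite branch $\tilde R$ of $R''$ with $\nu(R'')=\tau^{j-1}\nu(\tilde R)$. Consequently,
$$\nu(R)=(1-\tau)(\tau+\dots+\tau^j)+\tau^j\nu(\tilde R).$$

Repeating this step from the root, we obtain $\nu(T)=\beta_p(\varepsilon)$, where $\varepsilon$ is a concatenation of blocks $0$ and $1\cdots1$. At a shift beginning with a block, $\beta_p$ equals the level of a branch, so it is at most $\beta_p(\varepsilon)$. Removing a leading 1 does not increase $\beta_p$, because $\beta_p\le\tau$. Thus $\beta_p(S^n\varepsilon)\le\beta_p(\varepsilon)$ for all $n$. So $\varepsilon$ is maximal and $p=p(\varepsilon)$.

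It remains to find the dimension. By (11) and (17), the difference quotients of all $g_\varepsilon$ on $[\omega_*,\omega_\infty]$ lie between 1 and a constant depending only on $\lambda$. Also
$$|g_\varepsilon(p)-g_{\varepsilon'}(p)|=(2+\lambda)\frac{p-2}{p-1}\,|\beta_p(\varepsilon)-\beta_p(\varepsilon')|.$$
Evaluate this at $p=p(\varepsilon)$ and use (23). For sequences first differing at place $n$, we get

$$C^{-1}p(\varepsilon)^{-n}\le|p(\varepsilon)-p(\varepsilon')|\le Cp(\varepsilon)^{-n},\tag{24}$$

with $C$ depending only on $\lambda$. Hence all the $p(\varepsilon)$ are covered by $2^n$ sets of diameter at most $C\omega_*^{-n}$. The dimension is therefore at most $\log2/\log\omega_*$.

For the lower bound, fix $k\ge2$. Consider the sequences consisting of $k$ ones followed by blocks of length $k$, each beginning with 0. They are maximal, and by (24) they satisfy $p(\varepsilon)\le q_k:=\omega_*+C\omega_*^{-k}$.

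Choose the free digits by independent fair tosses. By (24), the probability that $p(\varepsilon)$ lies in a given interval shorter than $C^{-1}q_k^{-mk}$ is at most $2^{-(m-1)(k-1)}$. The mass distribution principle [5, Ch. 4] states that a set carrying a probability measure with $\mu(I)\le C|I|^\delta$ for all intervals $I$ has dimension at least $\delta$. It gives the lower bound $(k-1)\log2/(k\log q_k)$. Now let $k\to\infty$.

(d) If $V(p)\le0$, a tree satisfying (21) is a comb. No branch of a comb has a higher level than the comb. So the points of $\Omega_\lambda$ in $[\omega_\infty,\infty)$ are $\omega_\infty$ and the roots of $V(p)=-p^{-j}$, which are the $\omega_j$. They decrease strictly to $\omega_\infty$, because the weights of the $\Gamma_j$ decrease strictly to $1/(p-1)$.

If $V(p)>0$, the tree is not a comb, so it has a branch of level at least $\tau(1-2\tau)$. Hence $p^3\le8+4\lambda$. Equality is attained by the tree $(\Gamma_1,\Gamma_1)$. ∎

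**4. Applications**

Remark 1. The number $\omega$ is unchanged by invertible affine changes of the unknown, by invertible linear changes of the equations, and by equivalent renorming. If $F'(x)=\Phi(F(x))$ with a known differentiable $\Phi$, as in Remark 2 of [1], then $B$ is determined by $\Phi(0)$ and $\Phi'(0)$. So $\omega$ is available before $x^*$ is.

Remark 2. Since $P_\lambda(r)\subseteq P_\mu(r)$ for $0<\mu\le\lambda$, forcing terms of order $1+\mu$ guarantee exactly the weak order $\omega_\mu(B)$. By Lemma 1(d), forcing terms of order $1+\mu$ improve on the guaranteed order 2 if and only if some iterate of $Q$ vanishes identically.

Remark 3. For $\lambda=1$, every number in $[2,\,2.2187\ldots]$ is the guaranteed order of some quadratic equation in Hilbert space. The larger values form a set of dimension about $0.87$. Those above $\sqrt[3]{12}=2.2894\ldots$ are
$$3,\quad \sqrt6=2.4494\ldots,\quad \omega_2=2.355\ldots,\quad\dots,\quad \tfrac12(1+\sqrt{13})=2.3027\ldots$$

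We close with the plane. We have not determined which values occur in each higher finite dimension.

Example. Let $E_1=E_2=\mathbb R^2$. If $Q=0$, then $\omega=2+\lambda$. If the two components of $Q$ are linearly independent, the Jacobian determinants of $Q$ and of all its iterates are nonzero polynomials, so $\omega=2$.

Otherwise $Q(x)=f(x)v$ for a nonzero quadratic form $f$ and a vector $v\neq0$. Again $\omega=2$ unless $f(v)=0$. If $f(v)=0$, then in suitable coordinates $Q(\xi,\eta)$ is $(0,\xi^2)$ or $(0,\xi\eta)$.

In the first case $Z_H=z_0+Q(z_1)$ for $H\ge1$, so $\varphi(p)=2/p$ for $p>2$. In the second case the second component of $Z_H$ is $\eta_0+\xi_1(\eta_1+\xi_2(\eta_2+\cdots))$. Then $\mathcal D$ consists of the profiles of the finite combs, and $\varphi(p)=1/(p-1)$ for $p>2$. Hence exactly four orders occur in the plane:
$$2,\qquad \tfrac12(1+\sqrt{9+4\lambda}),\qquad \sqrt{4+2\lambda},\qquad 2+\lambda.$$

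For instance, take
$$F(\xi,\eta)=(\xi+\eta^3,\ \eta+\xi\eta),\qquad x^*=0,\qquad\lambda=1.$$
Theorem 2(c) of [1] concerns weak order 2 here, whereas Theorem 1 gives $(1+\sqrt{13})/2$. Newton's method for this $F$ attains that order exactly. Indeed,
$$G(\xi,\eta)=\frac{\bigl((2-\xi)\eta^3,\ \eta(\xi-2\eta^3)\bigr)}{1+\xi-3\eta^3}.$$
Near the origin the region $0<4|\eta|^3\le|\xi|$ is invariant under $G$. In it, $|\xi_{n+1}|$ is comparable to $|\eta_n|^3$, and $|\eta_{n+1}|$ is comparable to $|\xi_n\eta_n|$. So $a_n=-\log|\eta_n|$ satisfies $a_{n+2}=a_{n+1}+3a_n+O(1)$. This gives $a_n=O\bigl(((1+\sqrt{13})/2)^n\bigr)$, which excludes any higher weak order.
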